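\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\upd}{\mathrm{d}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\nn}[1]{\|#1\|_{\circ}}

\begin{document}

\title{On the large deviations of reshuffled time series:\\ from a single crash day to the market mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $N$ time series of length $T$, permute each of them independently in time, and condition on an average covariance of at least $c$. Simulations have suggested that this ensemble produces the market mode of financial covariance matrices. We solve it for large $N$ and $T$. If the series asymptotically share a continuous marginal $Q$ with zero mean and unit variance, a fixed $c\in(0,1)$ has probability $\exp[-NT\,R(1-c)+o(NT)]$, where $R$ is Shannon's rate--distortion function of $Q$. The same function governs the eigenvalues of order $N$. The conditioned matrix approaches, in mean square, a one-factor model whose noise is sub-Gaussian, so that any fat tail of $Q$ is carried by the factor.

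For i.i.d.\ data with two equal power law tails of index $\gamma>8/3$, and $T$ proportional to $N$, we also find the logarithm of the probability to leading order in the whole range $N^{-3/2}\ll c\ll 1$. Here the deviation concentrates in time. As $c$ grows, a single crash day appears through a first order transition. It then gives way to finitely many days, and finally to a diverging number of them.
\end{abstract}

When a sum of independent fat tailed variables is forced to be large, one term takes up the excess \cite{Nagaev,MEZ}. Filiasi {\em et al.} \cite{Filiasi} asked whether the {\em market mode}, the eigenvalue of order $N$ found in the covariance matrix of $N$ stocks \cite{Laloux}, is likewise the typical realization of some large deviation. With independent fat tailed returns, they found that an excess of covariance ends up on a single entry. They therefore froze the set of returns of each stock and let only their time order fluctuate. Simulations of this {\em reshuffling ensemble} gave a large eigenvalue and an extended eigenvector close to the empirical ones, although no common factor had been assumed. Three questions were left open. How rare is an excess of covariance? What do the conditioned time series look like? And what has become of the concentration that fat tails usually produce?

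This paper answers the three questions. For an excess of order one, and a common continuous marginal with finite variance, the rate function is the rate--distortion function of information theory (Theorem \ref{th:rate}). The conditioning creates a common factor, with a law determined by the marginal (Theorem \ref{th:factor}). If all stocks have the same set of returns, an inequality valid at every size shows that in the canonical ensemble their extreme returns are simultaneous (Theorem \ref{th:dom}). For a vanishing excess and i.i.d.\ data with power law tails, concentration reappears in a collective form: the extreme returns of many different stocks line up on a few days (Theorem \ref{th:crash}).

Independent reshuffling of rows is the null model of parallel analysis \cite{Buja,Dobriban}, and it includes Spearman's rank correlation matrix under independence. Its typical top eigenvalue obeys the Tracy--Widom law when all moments are bounded \cite{Hu}. The closest large deviation results concern independent entries. Deviations of order one of the top eigenvalue are treated in \cite{GH,HM} under sub-Gaussian assumptions. Chatterjee and Varadhan \cite{CV} treat macroscopic eigenvalues for tails thinner than any Gaussian, with a rate given by a variational problem over kernels. Lyu and Mukherjee \cite{LM} condition on all row and column sums and approximate the result by independent tilted entries. In our problem the column sums are selected by the ensemble, and two moments suffice.

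We first recall the rate--distortion function. We then discuss an excess of order one, and finally a vanishing excess. Auxiliary proofs are in the appendices.

\section{Reshuffled time series and the rate--distortion function}

\subsection{The ensemble}

The data are an $N\times T$ array $a_{i,s}$. Its rows are stocks and its columns are days. Under $P$, the matrix $X$ has entries $x_{i,t}=a_{i,\pi_i(t)}$, where the $\pi_i$ are independent uniform permutations. We write $x_i$ for its rows, $\|\cdot\|$ for the Euclidean norm, and $\nn{X}^2=(NT)^{-1}\sum x_{i,t}^2$. The covariance matrix, the market return and the average covariance are
\[
M=\frac{XX^\top}{T},\qquad m_t=\frac1N\sum_i x_{i,t},\qquad
C=\frac1{N^2}\sum_{i\ne j}M_{i,j}=\frac{\|m\|^2}{T}-\frac{\nn{X}^2}{N}.
\]
The eigenvalues of $M$ are $\lambda_1\ge\lambda_2\ge\dots$, and $e$ is a unit eigenvector for $\lambda_1$, chosen as a function of $M$. We study $P$ conditioned on $C\ge c$, and the canonical ensemble $\upd P_\beta\propto \exp(\beta NTC)\,\upd P$. The Monte Carlo algorithm of \cite{Filiasi} samples $P_\beta$, their inverse temperature being $\beta T/N$.

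Throughout, $Q$ is a law without atoms, with zero mean and unit variance. We use one of two assumptions.
\begin{description}
\item[A] $N,T\to\infty$ at any relative speed, and $N^{-1}\sum_iW_2^2(Q_i,Q)\to0$. Here $Q_i$ is the empirical law of row $i$ and $W_2$ is the quadratic Wasserstein distance.
\item[B] $N\to\infty$, $T/N\to q\in(0,\infty)$, and the data are i.i.d.\ with law $Q$. Both $Q(x,\infty)$ and $Q(-\infty,-x)$ are asymptotic to $(b/x)^\gamma$, where $b>0$ and $\gamma>2$.
\end{description}
Random data are drawn once and then frozen, and limits hold in probability with respect to them. In this sense, any i.i.d.\ data with law $Q$ satisfy {\bf A}.

\subsection{The rate--distortion function}

With $I$ the mutual information in nats, Shannon's function \cite{Shannon,Berger} is
\[
R(D)=\inf\{I(\xi;Y):\ \xi\sim Q,\ \E(\xi-Y)^2\le D\}.
\]
We put $J(c)=R(1-c)$ for $c\ge0$. This function is convex, vanishes at $0$, is finite and continuous on $[0,1)$, tends to infinity at $1$, and is infinite from there on. For $\beta>0$ and a law $\mu$, let $Z_\mu(x)=\int e^{-\beta(x-y)^2}\mu(\upd y)$. Let $\nu$ maximize $\int\log Z_\mu\,\upd Q$, and define
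\[
\Phi(y)=\int\frac{e^{-\beta(x-y)^2}}{Z_\nu(x)}Q(\upd x),\quad
K_y(\upd x)=\frac{e^{-\beta(x-y)^2}Q(\upd x)}{Z_\nu(x)\Phi(y)},\quad
f(\beta)=\beta+\int\log Z_\nu\,\upd Q .
\]
The next facts are essentially classical; see \cite{Berger,Csiszar74}, and \cite{Rose} for (iv). Appendix \ref{app:rd} proves them in the form we need.

\begin{proposition}\label{pr:rd}
\begin{enumerate}
\item[(i)] The maximizer $\nu$ exists and is unique. The function $\Phi$ is analytic and $\Phi\le1$. Moreover, $\nu$ is the only law $\mu$ carried by $\{\Phi=1\}$ with $\int K_y\,\mu(\upd y)=Q$.
\item[(ii)] Let $F\sim\nu$ and, given $F$, let $\xi\sim K_F$. Then $\E[e^{\theta(\xi-F)}|F]\le e^{\theta^2/4\beta}$ for all real $\theta$.
\item[(iii)] The number $c(\beta)=\E F^2$ is the only maximizer of $\beta c-J(c)$, the maximum is $f(\beta)$, and $I(\xi;F)=J(c(\beta))$. In particular $f'(\beta)=c(\beta)$. Each $c\in(0,1)$ equals $c(\beta)$ for exactly one $\beta$.
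\item[(iv)] Either $\nu$ has discrete support, or $Q=\nu*\mathcal N(0,1/2\beta)$.
\end{enumerate}
\end{proposition}

By the {\em factor model at level} $c=c(\beta)$ we mean the following matrix $\tilde X$. The factors $F_1,\dots,F_T$ are i.i.d.\ with law $\nu$. Given the factors, the entries $\tilde x_{i,t}$ are independent with laws $K_{F_t}$. Each row is then an i.i.d.\ sample of $Q$. By (ii), the noise $\tilde x_{i,t}-F_t$ is conditionally centred and sub-Gaussian, with a variance $\sigma^2(F_t)\le1/2\beta$. The usual net argument gives, in probability,
\begin{equation}\label{op}
\|\tilde X-\one F^\top\|_{\rm op}=O(\sqrt N+\sqrt T),\qquad \|F\|^2/T\to c .
\end{equation}

\section{Excess covariance of order one and the market mode}

\subsection{Results}

\begin{theorem}\label{th:rate}
Assume {\bf A}, and let $0<c<1$.
\begin{enumerate}
\item[(a)] $-(NT)^{-1}\log P\{C\ge c\}\to R(1-c)$.
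\item[(b)] For fixed $p$, the vector $(\lambda_1,\dots,\lambda_p)/N$ satisfies a large deviation principle with speed $NT$ and rate $J(\theta_1+\dots+\theta_p)$ on $\{\theta_1\ge\dots\ge\theta_p\ge0\}$.
\item[(c)] Conditionally on $\lambda_1\ge cN$, we have $\sum_i|e_i^2-1/N|\to0$ in probability.
\end{enumerate}
\end{theorem}

By (c), a large eigenvalue is enough to make its eigenvector flat up to signs, with no constraint on its direction. By (b), splitting the market mode into several sector modes has no cost at speed $NT$.

\begin{theorem}\label{th:factor}
Assume {\bf A}, and let $c=c(\beta)\in(0,1)$. Let $X$ have law $P\{\cdot\,|\,C\ge c\}$ or $P_\beta$. Then $X$ can be coupled with the factor model at level $c$ so that
\[
\E\nn{X-\tilde X}^2\to0 .
\]
In probability, $\lambda_1/N\to c$, $\lambda_2/N\to0$ and $\langle\one,e\rangle^2/N\to1$, and the empirical law of the $m_t$ tends to $\nu$. If also $T/N\to q\in(0,\infty)$, the spectral distribution of $M$ tends to the law whose Stieltjes transform $\mathfrak s$ solves
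\begin{equation}\label{mp}
\frac1{\mathfrak s(z)}=-z+\int\frac{\sigma^2(y)\,\nu(\upd y)}{1+\sigma^2(y)\mathfrak s(z)/q}.
\end{equation}
This law is supported in $[0,(1+q^{-1/2})^2/2\beta]$.
\end{theorem}

An excess of covariance does not logically imply a common factor, as stressed in \cite{Filiasi}. Theorem \ref{th:factor} says that it nevertheless produces one with probability close to one.

Three consequences for fat tails follow from Proposition \ref{pr:rd}. First, by (ii), $c(\beta)=0$ forces $Q$ to be sub-Gaussian. With fat tails there is thus a market mode at every $\beta>0$. Second, the noise is sub-Gaussian, so a power law tail of $Q$ passes unchanged to $F$, while the limiting bulk of the spectrum stays bounded. This is consistent with the narrow bulk seen in \cite{Filiasi}. Third, a Student law has no Gaussian component, because its characteristic function decays only exponentially. By (iv), its factor takes a discrete set of values.

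\subsection{An entropy identity}

The proofs combine the converse part of Shannon's coding theorem with the entropy approach to conditioning of \cite{Csiszar84}. We first pass from permutations to independent variables.

Sort each row of the data. Let $G$ be an $N\times T$ matrix with i.i.d.\ entries of law $Q$, and take $\pi_i$ to be the vector of ranks of its row $i$. Then $X$ has law $P$. Moreover, $\nn{X-G}^2$ is the average over rows of the squared distance $W_2$ between $Q_i$ and the empirical law of row $i$ of $G$. Hence
\begin{equation}\label{rank}
\E\nn{X-G}^2\to0
\end{equation}
uniformly over all laws of $G$ under which each single row has law $Q^{\otimes T}$.

Call an event $\ev$, determined by $X$, {\em invariant} if it is unchanged by a common permutation of the days. Given such an event, each $\pi_i$ is still uniform and independent of the order statistics of $G$. Each row of $G$ therefore keeps the law $Q^{\otimes T}$, and (\ref{rank}) holds however rare $\ev$ is.

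\begin{lemma}\label{le:ent}
Let $Y$ be an $N\times T$ matrix determined by $X$, with rows $y_i$, taking $e^{o(NT)}$ values, and with $\nn{Y}=O(1)$. Let $\beta_1,\dots,\beta_N$ belong to a fixed finite subset of $(0,\infty)$. Uniformly over nonempty invariant events,
\begin{equation}\label{master}
-\frac{\log P(\ev)}{NT}=\frac1N\sum_i\Big[\beta_i\Big(1-\frac{\E_\ev\|x_i-y_i\|^2}{T}\Big)-f(\beta_i)\Big]+\mathcal D+o(1),
\end{equation}
where $\E_\ev$ is the conditional expectation and
\[
\mathcal D=\frac1{NT}\E_\ev\Big[D_{KL}\Big(\mathrm{Law}(G|\ev,Y)\,\Big\|\,\bigotimes_{i,t}K_{y_{i,t}}\Big)+\sum_{i,t}\log\frac1{\Phi(y_{i,t})}\Big].
\]
In row $i$, $K$ and $\Phi$ are taken at $\beta_i$. Both terms of $\mathcal D$ are nonnegative.
\end{lemma}

\begin{proof}
The relative entropy of $\mathrm{Law}(G|\ev,Y=y)$ with respect to $Q^{\otimes NT}$ is $-\log P(\ev,Y=y)$. Its average is $-\log P(\ev)$ plus the entropy of $Y$ given $\ev$, and this entropy is $o(NT)$. Replacing $Q$ by $K_{y_{i,t}}$ in the reference measure adds
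\[
\E_\ev\big[\beta_i(G_{i,t}-y_{i,t})^2+\log Z_\nu(G_{i,t})+\log\Phi(y_{i,t})\big].
\]
The middle term has mean $f(\beta_i)-\beta_i$, since $G_{i,t}\sim Q$. Finally, (\ref{rank}) allows us to replace $G$ by $X$ in the first term.
\end{proof}

\subsection{Derivation of the rate function}

{\em Upper bounds.} Let $\hat X$ be a best approximation of $X$ of rank $p$, so that
\[
\nn{X-\hat X}^2=\nn{X}^2-(\lambda_1+\dots+\lambda_p)/N,\qquad \nn{X}\to1 .
\]
The matrices of rank at most $p$ in a ball of radius $2$ have an $\epsilon$-net of size $(O(1)/\epsilon)^{O(p(N+T))}$ \cite{CP}. Take $\epsilon=1/\min(N,T)$, and let $Y$ be the net point closest to $\hat X$. Lemma \ref{le:ent}, with all $\beta_i=\beta$ and $c(\beta)=c$, gives
\[
-\frac1{NT}\log P\{\lambda_1+\dots+\lambda_p\ge cN\}\ge\beta c-f(\beta)-o(1)=J(c)-o(1).
\]
As $J$ is increasing and diverges at $1$, this is the upper bound in (b). The one in (a) follows from $\lambda_1\ge NC$.

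{\em Lower bounds.} Let $P'$ be the law under which $G$ is the factor model at level $c'\in(c,1)$. By convexity of relative entropy, $D_{KL}(P'\|P)\le NT\,I(\xi;F)=NTJ(c')$. By (\ref{op}) and (\ref{rank}), $C\to c'$ under $P'$. The elementary inequality
\begin{equation}\label{change}
-\log P(\ev)\le\frac{D_{KL}(P'\|P)+\log2}{P'(\ev)}
\end{equation}
proves (a) as $c'\downarrow c$.

For (b), let $c'=\sum\theta_j\in(0,1)$. Divide the rows into groups with proportions $\theta_j/c'$, and give the groups independent factor models at level $c'$. The entropy is again at most $NTJ(c')$. The factors are asymptotically orthogonal, so $\lambda_j/N\to\theta_j$ and (\ref{change}) applies. Neighbourhoods of the origin have probability tending to one, by the upper bound.

{\em The eigenvector.} Fix $\epsilon>0$ and a set $\mathcal I$ of rows. Let $\ev$ be the event that $\lambda_1\ge cN$, $\sum_i|e_i^2-1/N|\ge\epsilon$ and $\{i:e_i^2>1/N\}=\mathcal I$. Use $Y$ as above with $p=1$. Take $\beta_i=\beta+\eta$ on $\mathcal I$ and $\beta_i=\beta-\eta$ elsewhere, with $0<\eta<\beta$, and call their average $\bar\beta$. We have $\|x_i-\hat x_i\|^2/T=M_{i,i}-\lambda_1e_i^2$, and $N^{-1}\sum|M_{i,i}-1|\to0$. On $\ev$,
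\[
\frac{\lambda_1}N\sum_i\beta_ie_i^2\ge c(\bar\beta+\eta\epsilon),\qquad
\frac1N\sum_if(\beta_i)=f(\beta)+c(\bar\beta-\beta)+o(\eta).
\]
For a small fixed $\eta$, the right side of (\ref{master}) is thus at least $J(c)+c\eta\epsilon/2-o(1)$. There are only $2^N$ sets $\mathcal I$, and comparison with (b) proves (c). \qed

\subsection{Derivation of the factor model}

Let $\ev=\{C\ge c_N\}$, where $c_N\to c$. Let $Y_t$ be $m_t$ rounded to a multiple of $1/N$, and put $y_{i,t}=Y_t$. Since $\sum|Y_t|=O(T)$, there are $e^{O(T\log N)}$ possible values. On $\ev$,
\[
\nn{X-\one m^\top}^2=\nn{X}^2-\|m\|^2/T\le1-c+o(1).
\]
Lemma \ref{le:ent} and Theorem \ref{th:rate}(a) therefore force $\mathcal D\to0$.

Marton's inequality \cite{Marton} states that a law with relative entropy $D$ with respect to a product measure on $n$ coordinates can be coupled with it so that the expected fraction of unequal coordinates is at most $\sqrt{D/2n}$. We apply it given $Y$. It yields a matrix $G'$ whose entries are conditionally independent with laws $K_{Y_t}$, and which differs from $G$ in a vanishing fraction of the entries.

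Let $\hat\mu$ be the empirical law of the $Y_t$. Its second moment is bounded, so it stays in a weakly compact set. Also $\E\int(1-\Phi)\upd\hat\mu\le\mathcal D\to0$. For bounded continuous $\varphi$, the average of $\varphi(G_{i,t})$ tends to $\int\varphi\,\upd Q$. The average of $\varphi(G'_{i,t})$ has the same limit, and it is within $o(1)$ of $\iint\varphi\,\upd K_y\,\hat\mu(\upd y)$. The map $y\mapsto K_y$ is continuous in total variation, by Scheff\'e's lemma. Every limit in law of $\hat\mu$ thus has, almost surely, the two properties that characterize $\nu$ in Proposition \ref{pr:rd}(i). Hence $\hat\mu\to\nu$ in probability.

Now draw an independent sample of size $T$ from $\nu$ and arrange it in the same order as $Y$, breaking ties at random. The vector $Y$ is exchangeable, so the result $F$ is again an i.i.d.\ sample. Both empirical laws tend to $\nu$, so $T^{-1}\sum_t\min(|Y_t-F_t|,1)\to0$. Given $(Y,F)$, couple each $G'_{i,t}$ maximally with a variable $\tilde x_{i,t}\sim K_{F_t}$, independently over the entries. Then $\tilde X$ is the factor model, and it differs from $G$ in a vanishing fraction of the entries. All entries of $G$ and of $\tilde X$ have law $Q$. Uniform integrability of their squares gives $\E\nn{G-\tilde X}^2\to0$, and (\ref{rank}) completes the coupling.

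The measure $P_\beta$ is a mixture of the measures $P\{\cdot\,|\,C\ge c'\}$, with density proportional to $e^{\beta NTc'}P\{C\ge c'\}$ in $c'\in\mathbb R$. By Theorem \ref{th:rate}(a), Proposition \ref{pr:rd}(iii) and $C\le1+o(1)$, this density concentrates at $c(\beta)$. The coupling therefore exists for $P_\beta$ too.

By (\ref{op}), $\|X-\one F^\top\|_{\rm op}=o(\sqrt{NT})$. This gives the claims on $\lambda_1$, $\lambda_2$, $e$ and $m$. By the Hoffman--Wielandt inequality and interlacing, the limiting spectrum is that of the noise matrix $\tilde X-\one F^\top$. Given $F$, its entries are independent and centred, with variance $\sigma^2(F_t)$ in column $t$. Once standardized, they satisfy Lindeberg's condition in probability, by dominated convergence. Equation (\ref{mp}) is the Mar\v cenko--Pastur theorem for such matrices \cite[chapter 4]{BS}. The bound on the support follows from $\sigma^2\le1/2\beta$. \qed

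\subsection{Extreme returns are simultaneous}

Convergence in mean square does not control individual entries. When the rows of the data coincide, as they do for rank scores, an exact inequality is available. It is a mean field version of Gaussian domination \cite{FSS}.

\begin{theorem}\label{th:dom}
Suppose that all rows of the data equal the same vector $a\in\mathbb R^T$. For all $N$, $T$, $\beta>0$ and every $N\times T$ matrix $H$,
\[
\E_\beta\exp\sum_{i,t}H_{i,t}(x_{i,t}-m_t)\le\exp\Big(\frac1{4\beta}\sum_{i,t}H_{i,t}^2\Big).
\]
Consequently, with $P_\beta$-probability at least $1-2/(NT)-e^{-(N+T)/2}$,
\[
\max_{i,t}|x_{i,t}-m_t|\le\sqrt{2\log(NT)/\beta},\qquad \lambda_2\le12(1+N/T)/\beta .
\]
\end{theorem}

\begin{proof}
Subtracting from the rows $H_i$ their average preserves the left side and does not increase the right side. So assume $\sum_iH_i=0$. We may then replace $m$ on the left by any vector $y$. As $\sum\|x_i\|^2$ is constant, $P_\beta$ is the marginal of the measure proportional to $\exp(-\beta\sum_i\|x_i-y\|^2)\,\upd y\,\upd P$, where $y\in\mathbb R^T$. Put $\Psi(y)=\E\exp(-\beta\|x_1-y\|^2)$, with expectation under $P$. Completing the squares, the left side equals
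\[
\exp\Big(\frac1{4\beta}\sum_i\|H_i\|^2\Big)\,\frac{\int\prod_i\Psi(y+H_i/2\beta)\,\upd y}{\int\Psi(y)^N\upd y}.
\]
The ratio is at most one, by H\"older's inequality.

Each linear form of unit norm in $X-\one m^\top$ thus exceeds $x>0$ with probability at most $e^{-\beta x^2}$. A union bound gives the estimate on the entries. With $1/4$-nets of the two unit spheres, the operator norm exceeds $2x$ with probability at most $9^{N+T}e^{-\beta x^2}$. Take $\beta x^2=3(N+T)$, and use $T\lambda_2\le\|X-\one m^\top\|_{\rm op}^2$.
\end{proof}

These bounds do not depend on $a$. Even when the largest returns grow as a power of $T$, all stocks share them on the same days, up to a logarithmic error.

\section{Fat tailed distributions and concentration in time}

\subsection{Results}

Assume {\bf B}, and let $u=bT^{1/\gamma}$. The $r$-th largest return of a stock is distributed approximately as $u\Gamma_r^{-1/\gamma}$, where $\Gamma_r$ is a sum of $r$ independent standard exponentials. For $0\le x\le1$, let $s_r(x)$ be the integral over $[0,x]$ of the decreasing quantile function of $\Gamma_r^{-1/\gamma}$. If the best fraction $x$ of the stocks put their $r$-th largest return on the same day, the market moves by about $us_r(x)$. We call such a day a {\em crash day}, whatever the sign of the move.

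Label the possible crash days by $j=\pm1,\pm2,\dots$, according to sign and rank. For a sequence $\alpha_j\in[0,1]$, write $|\alpha|=\sum\alpha_j$ and $s(\alpha)=(s_{|j|}(\alpha_j))_j$. Define
\begin{equation}\label{psi}
\psi(\phi)=\max_{|\alpha|\le\phi}\|s(\alpha)\|^2,\qquad \tau=\frac{cT}{u^2},\qquad \phi(c)=\psi^{-1}(\tau).
\end{equation}
So $N\phi(c)$ is the number of returns that must be aligned in order to produce the covariance $c$. An {\em optimal profile} for $\phi$ is a vector $s(\alpha)$ that attains the maximum. The next lemma is proved in Appendix \ref{app:ext}.

\begin{lemma}\label{le:psi}
The function $\psi$ is a continuous increasing bijection of $[0,\infty)$, and
\[
\psi(\phi)\sim\Big(\frac\gamma{\gamma-1}\Big)^2\phi^{2-2/\gamma}\quad(\phi\to0),\qquad
\psi(\phi)\sim\frac{2\gamma}{\gamma-2}\Big(\frac\phi2\Big)^{1-2/\gamma}\quad(\phi\to\infty).
\]
An optimal profile has finitely many nonzero coordinates. Their number is at least $\phi$, and it is one for small $\phi>0$.

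Suppose that $|\alpha|\le(1+o(1))\phi$ and $\|s(\alpha)\|^2\ge(1-o(1))\psi(\phi)$. Then $s(\alpha)$ is within $o(\sqrt{\psi(\phi)})$ of a vector with one nonzero coordinate if $\phi\to0$, of an optimal profile for $\phi_0$ if $\phi\to\phi_0\in(0,\infty)$, and of $(|j|^{-1/\gamma}1_{|j|\le\phi/2})_j$ if $\phi\to\infty$.
\end{lemma}

For $y\in\mathbb R^T$, let $y^*_{\pm r}$ be the $r$-th largest of the numbers $(\pm y_t)_+$, and zero for $r>T$. The map $y\mapsto y^*$ preserves norms and does not increase distances. Finally, put
\[
\chi=\frac{\gamma}{2\gamma-2},\qquad w_*=\frac{2(\gamma-2)}{3\gamma-4},\qquad \rho_*=\frac{4w_*^{\chi-1}}{2-w_*}.
\]

\begin{theorem}\label{th:crash}
Assume {\bf B}, and let $c=c_N\to0$ with $cN^{3/2}\to\infty$. If $\gamma\le8/3$, assume also that $c\ge N^{4/\gamma-3+\delta}$ for some $\delta>0$. Then
\begin{equation}\label{full}
-\log P\{C\ge c\}\sim\min_{0\le w\le1}\Big[\frac{N^2Tc^2}{4}(1-w)^2+N\phi(wc)\log\frac T{1+\phi(wc)}\Big].
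\end{equation}
Conditionally on $C\ge c$, the following hold in probability.
\begin{enumerate}
\item[(a)] Let $\tau\to0$ and $NTc^2/(\phi(c)\log T)\to\rho\in[0,\infty]$, with $\rho\ne\rho_*$. The second largest of the numbers $m_t^2/(cT)$ tends to zero. The largest tends to the minimizer $w(\rho)$ of $\rho(1-w)^2/4+w^\chi$ on $[0,1]$, where $w(\infty)=1$. One has $w(\rho)=0$ for $\rho<\rho_*$, and $w(\rho)\ge w_*$ for $\rho>\rho_*$.
\item[(b)] If $\tau\to\tau_0\in(0,\infty)$, the distance from $m^*/u$ to the set of optimal profiles for $\psi^{-1}(\tau_0)$ tends to zero.
\item[(c)] If $\tau\to\infty$, then $\sum_j\big(m_j^*/u-|j|^{-1/\gamma}1_{|j|\le\phi(c)/2}\big)^2=o(\tau)$.
\end{enumerate}
\end{theorem}

The competition in (a) has the form found by Nagaev for sums of stretched exponential variables \cite{Nagaev}. Here the tails are power laws, and the stretched exponent $\chi$ comes from the alignment of many entries. The crash day is born with a finite share $w_*$ of the excess, equal to $2/5$ for $\gamma=3$ and to $1/2$ for $\gamma=4$.

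For $\gamma>8/3$ the phases are separated by the scales
\[
c_1=N^{-\frac{3\gamma-2}{3\gamma-4}}(\log N)^{\frac{2\gamma-2}{3\gamma-4}},\qquad c_2=N^{2/\gamma-1},
\]
and Theorems \ref{th:rate}, \ref{th:factor} and \ref{th:crash} give the following picture.
\begin{center}
\begin{tabular}{lll}
\hline
Covariance & Order of $-\log P$ & Realization\\
\hline
$N^{-3/2}\ll c\ll c_1$ & $N^3c^2$ & no crash day\\
$c_1\ll c\ll c_2$ & $N(c/c_2)^\chi\log N$ & one crash day\\
$c\asymp c_2$ & $N\log N$ & finitely many crash days\\
$c_2\ll c\ll1$ & $N^2c^{\gamma/(\gamma-2)}\log(1/c)$ & of order $Tc^{\gamma/(\gamma-2)}$ crash days\\
$c\in(0,1)$ fixed & $N^2$ & a common factor\\
\hline
\end{tabular}
\end{center}

\subsection{Scales and decomposition}

We now prove Theorem \ref{th:crash}. Below, $\delta$ and $\kappa$ are positive constants that may change from line to line. Write $\phi=\phi(c)$ and
\begin{gather*}
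k=N\phi,\qquad d=1+\phi,\qquad L=\log(T/d),\qquad v=u\phi^{-1/\gamma},\\
h=kv/d,\qquad V=cN^2T,\qquad g=c^2N^2T .
\end{gather*}
One should think of $k$ entries of size $v$ placed on $d$ days, at a cost $L$ each. They give column sums of size $h$. The target for $\sum_{i\ne j}\langle x_i,x_j\rangle$ is $V$, and $g/4$ is its Gaussian cost. The hypotheses and Lemma \ref{le:psi} give
\[
V=N^2u^2\tau\asymp dh^2,\qquad L\to\infty,\qquad g\to\infty,\qquad k/d\ge N^\delta .
\]
For the last bound, note that $k\asymp(cN^{3-4/\gamma})^\chi$ when $\phi$ is bounded.

It suffices to work along subsequences on which $\tau$ and $g/(kL)$ converge in $[0,\infty]$. Call the second limit $\rho$. We have $g=Nc\cdot V/N$, and
\[
\frac V{Nk}\asymp
\begin{cases}
N^{1/(\gamma-1)}(Nc)^{1-\chi}&\text{if $\phi$ is bounded,}\\
e^{2L/\gamma}&\text{if }\phi\to\infty .
\end{cases}
\]
If $\rho<\infty$, it follows that $Nc\le N^{-\delta}$, so that $\phi\to0$ and $V/N\gg g$. If $\rho=\infty$, then $V/N\gg kL$: use $V/N\ge g$ when $Nc\le1$, and the last display otherwise. In both cases
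\begin{equation}\label{theta}
\Theta:=\min(V/N,kL^2)\gg\min(g,kL),\qquad \Theta\ge N^\delta .
\end{equation}
An event is {\em negligible} if minus the logarithm of its probability is $\gg\min(g,kL)$.

Call an entry {\em large} if its modulus exceeds $B=v/L^2$, and {\em small} otherwise. Note that $B\to\infty$. Let $n_i$ be the number of large entries of row $i$, and $\bar a_i$ the mean of its small entries. Let $o_{i,j}=(a_i)^*_j/u$ be its rescaled order statistics. Define $\hat s_j$ in the same way as $s_{|j|}$, but from the empirical law of $o_{1,j},\dots,o_{N,j}$, and put $\hat s(\alpha)=(\hat s_j(\alpha_j))_j$. Set $\gamma'=2\gamma+1$.

\begin{lemma}\label{le:data}
The following hold in probability with respect to the data.
\begin{enumerate}
\item[(i)] $\sum_{\rm large}|a_{i,s}|^p\le kv^pL^{\gamma'}$ for $p=0,1,2$. Also $\sum_i\|a_i\|^2\sim NT$, $\max_i\|a_i\|^2=o(NT)$ and $\max_in_i\le T/2$. If $Nc\le1$, then $\max_in_i\le\log N$.
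\item[(ii)] $T(\sum_i\bar a_i)^2+(T+\sum_in_i)\sum_i\bar a_i^2=o(V)$.
\item[(iii)] For each fixed $A$, $\sup_{|\alpha|\le A\phi}\|\hat s(\alpha)-s(\alpha)\|^2=o(\tau)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:ext}. Passing to a further subsequence, we fix data with these properties.

Let $\mathcal G$ be the $\sigma$-field generated by the positions of the individual large entries. Put
\[
z_i=x_i-\E[x_i|\mathcal G],\quad U=\sum_i\E[x_i|\mathcal G],\quad S_i=\sum_{l\le i}z_l,\quad \Delta_i=\|S_i\|^2-\sum_{l\le i}\|z_l\|^2 .
\]
Thus $Nm=U+S_N$. Given $\mathcal G$, the $z_i$ are independent. Each is a uniform arrangement of the centred small entries on the free positions of its row.

Let $U'$ be the vector of column sums of the large entries. By Lemma \ref{le:data}, for every configuration,
\[
\|U-U'\|\le\sqrt T\,\Big|\sum_i\bar a_i\Big|+\sum_i|\bar a_i|\sqrt{n_i}=o(\sqrt V).
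\]
Likewise $\sum_i\|\E[x_i|\mathcal G]\|^2\le kv^2L^{\gamma'}+T\sum\bar a_i^2=o(V)$. Since $z_i$ is orthogonal to $\E[x_i|\mathcal G]$, we obtain
\begin{equation}\label{split}
\frac Cc=\Omega+\frac{\Delta_N}V+\frac{2\langle U,S_N\rangle}V+o(1),\qquad \Omega=\frac{\|U\|^2}V .
\end{equation}

\subsection{The large entries}

By Lemma \ref{le:psi}, the limit $\Lambda(w)=\lim\phi(wc)/\phi(c)$ exists. It is a continuous increasing bijection of $[0,\infty)$, with $\Lambda(1)=1$ and $\psi(\Lambda(w)\phi)\sim w\tau$. If $\tau\to0$, then $\Lambda(w)=w^\chi$. We show that, for every $w>0$,
\begin{equation}\label{large}
-\frac1{kL}\log P\{\Omega\ge w\}\to\Lambda(w).
\end{equation}
As $\Lambda$ is strictly increasing, this is a large deviation principle for $\Omega$.

{\em Upper bound.} Let $j_0=\lceil dL^{2\gamma'+1}\rceil$. For $\zeta>0$, let $\mathcal B_\zeta$ be the event that some set of $j_0$ days holds at least $n=\lceil\zeta k\rceil$ large entries. Any $n$ given entries fall in $j_0$ given days with probability at most $(j_0/T)^n$. There are at most $kL^{\gamma'}$ large entries, and $j_0\log T=o(k)$. Hence
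\begin{equation}\label{count}
P(\mathcal B_\zeta)\le T^{j_0}\Big(\frac{eL^{\gamma'}}\zeta\cdot\frac{j_0}T\Big)^n=e^{-(\zeta+o(1))kL}.
\end{equation}

Suppose that $\mathcal B_\zeta$ fails. Let $y$ be the restriction of $U'/(Nu)$ to its $j_0$ coordinates of largest modulus. The other coordinates of $U'$ have squared norm at most $\|U'\|_1^2/j_0=O(V/L)$. Let $n_i^\pm$ count the large entries of each sign that row $i$ puts on the chosen days. Let $\alpha_{\pm r}$ be the fraction of rows with $n_i^\pm\ge r$, so that $|\alpha|\le\zeta\phi$. The rearrangement inequality, applied in each row, gives
\[
\|y\|^2=\frac{\langle y,U'\rangle}{Nu}\le\frac1N\sum_i\sum_\pm\sum_{r\le n_i^\pm}o_{i,\pm r}\,y^*_{\pm r}\le\langle y^*,\hat s(\alpha)\rangle .
\]
Equivalently, $\|y^*-\hat s(\alpha)\|^2+\|y\|^2\le\|\hat s(\alpha)\|^2$. By Lemma \ref{le:data}(iii),
\begin{equation}\label{stab}
\Big\|\frac{U^*}{Nu}-s(\alpha)\Big\|^2+\Omega\tau\le\|s(\alpha)\|^2+o(\tau)\le\psi(\zeta\phi)+o(\tau).
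\end{equation}
So $\Omega\ge w$ implies $\mathcal B_\zeta$ for every $\zeta<\Lambda(w)$ and large $N$, and (\ref{count}) applies.

{\em Lower bound.} Fix $w'>w$. Choose $\alpha$, with $N\alpha_j$ integer, such that
\[
|\alpha|\le(\Lambda(w')+o(1))\phi,\qquad \|s(\alpha)\|^2\ge(w'-o(1))\tau .
\]
If $\phi$ is bounded, we can use a bounded number of indices, and we regard each as a block of size $d'=1$. If $\phi\to\infty$, we take $\alpha_j=1$ on the first $n_0d'$ indices of each sign, where $d'=\lfloor\Lambda(w')\phi/2n_0\rfloor$ and $n_0$ is a large constant. We group them in blocks of $d'$ consecutive indices.

Reserve $d'$ days for each block. For each $j$, select the $N\alpha_j$ rows with the largest $o_{i,j}$. Require the corresponding entries, when they are large, to fall on the days of the block of $j$. Since $d'!/(d'-n)!\ge(d'/e)^n$, this event has probability at least
\[
(d'/eT)^{N|\alpha|}\ge e^{-(\Lambda(w')+o(1))kL}.
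\]
Given the event, the mean of $U'_t$ on a reserved day is $\pm Nu$ times the average of $\hat s_j(\alpha_j)$ over the block, up to two errors. The selected entries that are small account for $O(kB/d)=o(h)$. The large entries that were not selected account for $O(kvL^{\gamma'}/T)=o(h)$. There are $O(d)$ reserved days, so the errors have norm $o(\sqrt V)$.

When $\phi\to\infty$, block averaging loses an arbitrarily small fraction of $\|s(\alpha)\|^2$ for large $n_0$, because $x^{-1/\gamma}$ is square integrable at zero. By Jensen's inequality, the conditional mean of $\Omega$ is therefore eventually at least $(w+w')/2$. Since $\Omega=O(1/c)\le N^2$, the conditional probability of $\Omega\ge w$ is at least $\kappa N^{-2}=e^{-o(kL)}$. This proves (\ref{large}).

\subsection{The small entries}

The next estimate uses the exchange of two positions, as in Stein's method \cite{Chatterjee}.

\begin{lemma}\label{le:tilt}
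Let $y,z\in\mathbb R^n$ with $\sum z_t=0$, and let $Y=\sum_ty_tz_{\pi(t)}$ for a uniform permutation $\pi$. If $\eta=|\theta|\,\|y\|_\infty\|z\|_\infty\le1$, then $\log\E e^{\theta Y}=\frac12\theta^2\,\mathrm{Var}(Y)\,e^{O(\eta)}$, with a universal constant.
\end{lemma}

\begin{proof}
We have $Y=(2n)^{-1}\sum_{s,t}Y_{st}$, where $Y_{st}=(y_s-y_t)(z_{\pi(s)}-z_{\pi(t)})$. Exchanging $\pi(s)$ and $\pi(t)$ changes $Y$ by $-Y_{st}$ and reverses the sign of $Y_{st}$. Under the law tilted by $e^{\theta Y}$, this gives $\E_\theta Y_{st}=\E_\theta[Y_{st}\tanh(\theta Y_{st}/2)]$. Any two values of $(\pi(s),\pi(t))$ are related by at most two transpositions, so the tilted law of this pair is uniform up to a factor $e^{O(\eta)}$. Hence $\E_\theta Y=\theta e^{O(\eta)}(4n)^{-1}\sum_{s,t}\E Y_{st}^2$. Letting $\theta\to0$ identifies $(4n)^{-1}\sum\E Y_{st}^2$ with $\mathrm{Var}(Y)$. It remains to integrate in $\theta$.
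\end{proof}

In the rest of this subsection we condition on $\mathcal G$. All estimates are uniform in the positions of the large entries. The variance of $\langle y,z_i\rangle$ is $\sigma_i^2\|\Pi_iy\|^2$. Here $\sigma_i^2=\|z_i\|^2/(T-n_i-1)$, and $\Pi_i$ projects on the vectors of zero sum carried by the free positions of row $i$. We have $\sum\sigma_i^2=O(N)$ and $\|z_i\|_\infty\le2B$. Lemma \ref{le:tilt} and Chernoff's bound give
\begin{equation}\label{bern}
P\{|\langle y,S_i\rangle|>x\}\le2\exp\Big[-\kappa\min\Big(\frac{x^2}{N\|y\|^2},\frac x{B\|y\|_\infty}\Big)\Big].
\end{equation}
It follows that, for each $\epsilon>0$,
\begin{equation}\label{sup}
P\{\max_i\|S_i\|_\infty>\epsilon h\}\le e^{-\kappa_\epsilon\Theta}.
\end{equation}
Indeed, if $\phi$ is bounded, then $h\asymp\sqrt V$ and we take a union bound in (\ref{bern}). If $\phi\to\infty$, then $\|S_i\|_\infty\le2NB=o(h)$ always.

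The process $\Delta_i$ is a martingale with increments $2\langle S_{i-1},z_i\rangle$. For $\omega>0$, say that it {\em exits} at the first $i$ with $|\Delta_i|>\omega V$ or $\|S_i\|_\infty>h$. Let $\Delta'$ be its value at that time, or $\Delta_N$ if it never exits. Before the exit, $\|S_i\|^2\le2NT+\omega V$. Applying Lemma \ref{le:tilt} row by row, we get
\[
\log\E e^{\theta\Delta'}=O\big(\theta^2N(NT+\omega V)\big)\qquad\text{for }|\theta|\le1/(4hB).
\]
As $V/(hB)\asymp kL^2$, Chernoff's bound and (\ref{sup}) yield
\begin{equation}\label{exit}
P\{\text{exit}\}\le3\exp[-\kappa\min(\omega^2g,\omega\Theta,\Theta)].
\end{equation}
If $\rho=\infty$, this shows that $|\Delta_N|>\epsilon V$ is negligible for every $\epsilon>0$.

Now let $\rho<\infty$, and take $\omega=(Nc)^{-1/2}$. Then $\omega\to\infty$, so the exit is negligible, and $\omega V=o(NT)$. The vector $S_{i-1}$ has zero sum. Before the exit, projecting it by $\Pi_i$ thus lowers its squared norm by at most $2n_ih^2=O(V\log N)=o(NT)$. Therefore
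\[
\|\Pi_iS_{i-1}\|^2=\sum_{l<i}\|z_l\|^2+o(NT).
\]
We also have $\sum\|z_i\|^2\sim NT$, $\max\|z_i\|^2=o(NT)$ and $\sigma_i^2\sim\|z_i\|^2/T$. The conditional variances of the increments of $\Delta'$ thus add up to at most $(2+o(1))N^2T$, with equality when there is no exit.

Take $\theta=\vartheta g/V$ with $\vartheta$ fixed. Then $\theta hB=O(g/kL^2)\to0$. By Lemma \ref{le:tilt}, the sum $\Sigma\ge0$ of the conditional log-Laplace transforms of these increments is at most $(\vartheta^2+o(1))g$, again with equality when there is no exit. In the identity $\E e^{\theta\Delta'-\Sigma}=1$, the exit contributes at most $(\E e^{2\theta\Delta'}P\{\text{exit}\})^{1/2}\to0$. Hence $g^{-1}\log\E e^{\theta\Delta'}\to\vartheta^2$. By the G\"artner--Ellis theorem \cite{DZ}, $\Delta_N/V$ satisfies a large deviation principle with speed $g$ and rate $x^2/4$, uniformly given $\mathcal G$.

\subsection{The competition between the two mechanisms}

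We first remove the cross term in (\ref{split}). By (\ref{large}), the event $\Omega>A$ has an arbitrarily large rate for large $A$, so assume $\Omega\le A$. If $\phi$ is bounded, (\ref{bern}) with $y=U$, and (\ref{theta}), show that $|\langle U,S_N\rangle|>\epsilon V$ is negligible. If $\tau$ does not tend to zero, then $\rho=\infty$ and $NT=o(V)$. Outside a negligible event we then have
\begin{equation}\label{l2}
\|S_N\|^2=\Delta_N+O(NT)\le\epsilon V ,
\end{equation}
and the Cauchy--Schwarz inequality bounds the cross term. These two cases cover all possibilities.

If $\rho=\infty$, then $C/c$ is exponentially equivalent to $\Omega$ at speed $kL$. Thus $-\log P\{C\ge c\}\sim kL$, and conditionally $\Omega\to1$.

If $\rho<\infty$, recall that $\Omega$ is $\mathcal G$-measurable. The pair $(\Omega,\Delta_N/V)$ therefore satisfies a large deviation principle with speed $g$ and rate $w^\chi/\rho+x^2/4$. For $\rho=0$, the first term means zero at $w=0$ and infinity elsewhere. By contraction,
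\[
-\frac1g\log P\{C\ge c\}\to\min_{0\le w\le1}\Big[\frac{(1-w)^2}4+\frac{w^\chi}\rho\Big],
\]
and conditionally $\Omega$ concentrates on the minimizers. In both cases the result agrees with (\ref{full}), because $\log[T/(1+\phi(wc))]=L+O(1)$ uniformly for $w\in[\epsilon,1]$.

The point $w=0$ is the only minimizer exactly when $\rho<4w^\chi/(2w-w^2)$ for all $w\in(0,1]$. The right side has its minimum $\rho_*$ at $w_*$. For $\rho>\rho_*$, the point $w_*$ beats every smaller $w$, since $2w-w^2$ is increasing. The minimizer is then unique, because the function to be minimized has a strictly convex derivative.

It remains to identify the profile. Let $w$ be the conditional limit of $\Omega$, and suppose that $w>0$. The event $\mathcal B_\zeta$ belongs to $\mathcal G$ and obeys (\ref{count}). For $\zeta>\Lambda(w)$ and small $\epsilon$, its intersection with $\{C\ge c,\ |\Omega-w|<\epsilon\}$ therefore has a strictly larger rate than $\{C\ge c\}$. So (\ref{stab}) holds with conditional probability tending to one, for $\zeta$ decreasing slowly to $\Lambda(w)$. It shows that $U^*/(Nu)$ is within $o(\sqrt\tau)$ of a vector $s(\alpha)$, and that $\alpha$ satisfies the hypothesis of Lemma \ref{le:psi} with $\phi(wc)$ in place of $\phi$.

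Since $Nm=U+S_N$, Lemma \ref{le:psi} and (\ref{sup}) give (a). When $w=0$, (a) follows directly from $\Omega\to0$ and (\ref{sup}). Lemma \ref{le:psi} and (\ref{l2}) give (b) and (c). \qed

\section{Conclusions}

Freezing the returns of each stock prevents a large deviation from settling on one entry. For power law tails, concentration survives at the level of days. A moderate excess of covariance is cheapest when many stocks spend their largest return on the same day. Each stock has only one largest return, so this day saturates and further crash days appear. When the excess is of order one, the conditioned series follow a one-factor model, with the factor law prescribed by rate--distortion theory. In this ensemble, the large deviation explanation of the market mode proposed in \cite{Filiasi} and the explanation by a common factor therefore describe the same time series.

Two restrictions remain. We have assumed a common limiting marginal, whereas real stocks have different ones. We have also proved the bounds of Theorem \ref{th:dom} on single entries and on $\lambda_2$ only for identical rows and in the canonical ensemble.

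\appendix

\section{Properties of the rate--distortion problem}\label{app:rd}

{\em Part (i).} The measures of mass at most one form a vaguely compact set. On it, $\int\log Z_\mu\,\upd Q$ is upper semicontinuous by Fatou's lemma, and it equals $-\beta$ at $\delta_0$. So a maximizer exists, and it has mass one. By strict concavity of the logarithm, $Z_\nu$ is determined $Q$-almost everywhere. The functions $Z_\mu$ are entire and $Q$ has no atoms. Hence these values determine $Z_\nu$ everywhere, and then $\nu$ by Fourier transform.

Differentiating along $(1-\epsilon)\nu+\epsilon\delta_y$, by monotone convergence, gives $\Phi(y)\le1$. Up to a Gaussian factor, $\Phi$ is an everywhere finite Laplace transform, so it is analytic. Since $\int\Phi\,\upd\nu=1$, we have $\Phi=1$ on the support of $\nu$. For $\mu$ carried by $\{\Phi=1\}$, the mixture $\int K_y\,\mu(\upd y)$ has density $Z_\mu/Z_\nu$ with respect to $Q$. It equals $Q$ exactly when $\mu=\nu$.

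{\em Part (ii).} Complete the square. If $\Phi(y)=1$, then
\[
\int e^{\theta(x-y)}K_y(\upd x)=e^{\theta^2/4\beta}\,\Phi(y+\theta/2\beta)\le e^{\theta^2/4\beta}.
\]
In particular $\E[\xi|F]=F$ and $\E(\xi-F)^2=1-c(\beta)$.

{\em Part (iii).} For any pair $(\xi,Y)$ with $\xi\sim Q$ and finite distortion,
\begin{equation}\label{dual}
I(\xi;Y)-\beta\big(1-\E(\xi-Y)^2\big)+f(\beta)=\E\Big[D_{KL}(\mathrm{Law}(\xi|Y)\,\|\,K_Y)+\log\frac1{\Phi(Y)}\Big].
\end{equation}
By (i), the right side is nonnegative and vanishes only for the law of $(\xi,F)$. Hence $J(c)\ge\beta c-f(\beta)$, with equality at $c(\beta)$, where $J=I(\xi;F)$.

Pairs with bounded distortion form a tight family, and information and distortion are lower semicontinuous. So the infimum defining $R$ is attained. If $J(c)=\beta c-f(\beta)$, an optimal pair for $c$ makes (\ref{dual}) vanish and has distortion $1-c$. It is thus $(\xi,F)$, and $c=c(\beta)$.

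Attainment also gives $J(c)>0$ for $c>0$. Each $c\in(0,1)$ therefore has a supporting line of some slope $\beta>0$, and then $c=c(\beta)$. Two such slopes $\beta,\beta'$ would give the same optimal pair. Then $e^{2(\beta-\beta')xy}$ would factorize $Q\otimes\nu$-almost everywhere. Neither law is a point mass, so $\beta=\beta'$.

{\em Part (iv).} If the support of $\nu$ has an accumulation point, then $\Phi\equiv1$. Uniqueness of the Laplace transform gives $Q(\upd x)/Z_\nu(x)=\sqrt{\beta/\pi}\,\upd x$. \qed

\section{Extreme order statistics}\label{app:ext}

\subsection{Proof of Lemma \ref{le:psi}}

Let $\bar s_r=(\E\Gamma_r^{-2/\gamma})^{1/2}$. Both $\bar s_r$ and $s_r(1)$ decrease with $r$ and are asymptotic to $r^{-1/\gamma}$. For $0<x<1$,
\begin{equation}\label{sb}
0<s_r'(x)\le s_1'(x)\le x^{-1/\gamma},\qquad s_r(x)^2\le x\,\bar s_r^{\,2},
\end{equation}
and $s_1'(x)\sim x^{-1/\gamma}$ at zero. The second bound makes $\alpha\mapsto s(\alpha)$ continuous from $\{|\alpha|\le A\}$, with its compact product topology, into $\ell^2$. This gives attainment of the maximum, continuity of $\psi$, and the last claim when $\phi\to\phi_0$. Some $\alpha_j$ can always be raised, so $\psi$ is strictly increasing and maximizers have $|\alpha|=\phi$. They thus have at least $\phi$ nonzero coordinates.

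At a maximizer, the derivative of $s_{|j|}^2$ has the same positive value at all $\alpha_j\in(0,1)$. By (\ref{sb}) this derivative is $O(\alpha_j^{1-2/\gamma})$, so there are finitely many such coordinates. Near zero, $s_1(x)^2/x$ is strictly increasing, since $2xs_1'/s_1\to2-2/\gamma>1$. For small $\phi$, a maximizer therefore has only one nonzero coordinate.

By (\ref{sb}),
\[
\|s(\alpha)\|^2\le\Big(\frac\gamma{\gamma-1}\Big)^2|\alpha|\,(\max_j\alpha_j)^{1-2/\gamma}.
\]
Together with $\psi(\phi)\ge s_1(\phi)^2$, this gives the asymptotics at zero. Near equality forces $\max\alpha_j\sim\phi$, and the other coordinates then contribute $o(\psi)$.

As $\phi\to\infty$, we have
\[
\|s(\alpha)\|^2\le\sum_j\alpha_j\bar s_{|j|}^{\,2}\le(1+o(1))\sum_{|j|\le\phi/2}\bar s_{|j|}^{\,2},
\]
with asymptotic equality for $\alpha_j=1_{|j|\le\phi/2}$. This gives the asymptotics at infinity. Since $\bar s_r\sim r^{-1/\gamma}$, near equality forces $\sum_j|\alpha_j-1_{|j|\le\phi/2}|=o(\phi)$. The indices $|j|>\phi/2$ then contribute $o(\psi)$. For the others, sum the inequality $(\bar s_{|j|}-s_{|j|}(\alpha_j))^2\le\bar s_{|j|}^{\,2}-s_{|j|}(\alpha_j)^2$. \qed

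\subsection{Proof of Lemma \ref{le:data}}

Here expectations refer to the data.

{\em Part (i).} The mean of $\sum_{\rm large}|a_{i,s}|^p$ is $O(NTB^{p-\gamma})=O(kL^{2\gamma}B^p)$, and Markov's inequality applies. The variables $\|a_i\|^2/T$ are uniformly integrable and tend to one in mean, which gives the next two claims. Each $n_i$ is binomial with mean $O(\phi L^{2\gamma})=o(T)$, so $\max n_i\le T/2$ with high probability. If $Nc\le1$, this mean is eventually below one, and $n_i\ge n$ has probability at most $1/n!$.

{\em Part (ii).} Given which entries are small, these entries are i.i.d., with bounded variance and mean $\mu_B=O(B^{1-\gamma})$. The expression in (ii) is therefore $O(T+\sum n_i+N^2T\mu_B^2)$ in probability. The first two terms are $o(V)$. The last is $O(Ve^{-L}L^{4\gamma})=o(V)$.

{\em Part (iii), when $\phi$ is bounded below.} Let $\delta_j$ be the squared distance $W_2$ between the empirical law of the $o_{i,j}$ and the law of $\Gamma_{|j|}^{-1/\gamma}$. By Cauchy--Schwarz, for any $r$,
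\begin{equation}\label{w2}
\|\hat s(\alpha)-s(\alpha)\|^2\le\sum_j\alpha_j\delta_j\le\sum_{|j|\le r}\delta_j+A\phi\sup_{|j|>r}\delta_j .
\end{equation}
Represent the data through uniform order statistics. The variables $|j|^{1/\gamma}o_{1,j}$ then have uniformly bounded moments of each order below $\gamma$. For fixed $j$ they converge in law to $|j|^{1/\gamma}\Gamma_{|j|}^{-1/\gamma}$. For $|j|\to\infty$ with $|j|=o(T)$, both variables tend to one. The law of large numbers over the rows gives $\E\delta_j=o(|j|^{-2/\gamma})$, uniformly for $|j|\le r$ whenever $r=o(T)$.

Take $r=\lceil A'd\rceil$. The first term on the right of (\ref{w2}) has mean $o(d^{1-2/\gamma})=o(\tau)$. Order statistics are monotone, so $\E\sup_{|j|>r}\delta_j=O(r^{-2/\gamma})$. The second term thus has mean $O(A\,A'^{-2/\gamma}\tau)$. Let $A'\to\infty$.

{\em Part (iii), when $\phi\to0$.} We use the formula
\[
\hat s_j(x)=\inf_{z\ge0}\Big[xz+\frac1N\sum_i(o_{i,j}-z)_+\Big]
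\]
and its analogue for $s_{|j|}$. Put $z=\zeta\phi^{-1/\gamma}$, with $\zeta>0$ fixed. The expected number of pairs of entries of a row that exceed $ux$ in modulus is $O(x^{-2\gamma})$. Hence $\E\sum_{|j|\ge2}(o_{1,j}-z)_+=O(z^{1-2\gamma})$, and uniformly in $\alpha$,
\[
\sum_{|j|\ge2}\hat s_j(\alpha_j)\le(A\zeta+o(1))\,\phi^{1-1/\gamma}.
\]
The same bound holds for $s$. Since $\zeta$ is arbitrary, these indices contribute $o(\tau)$.

For $j=\pm1$, the average $N^{-1}\sum_i(o_{i,j}-z)_+$ has mean asymptotic to $z^{1-\gamma}/(\gamma-1)$. Its relative variance is $O(z^\gamma/N)=O(1/k)\to0$. It is monotone in $\zeta$, so we may pass to the limit in the infimum:
\[
\frac{\hat s_j(x\phi)}{\phi^{1-1/\gamma}}\to\inf_{\zeta>0}\Big[x\zeta+\frac{\zeta^{1-\gamma}}{\gamma-1}\Big]=\frac\gamma{\gamma-1}\,x^{1-1/\gamma}.
\]
The convergence is uniform for $x\le A$, by monotonicity in $x$. The function $s_1$ has the same limit. \qed

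\end{document}
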